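# Counting the reversals of a learning curve: a logarithmic law for nearest neighbour anomaly ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract** Nearest neighbour anomaly detectors can get worse with more data. Their AUC is usually pictured as rising to one optimum and then falling, with ensembling serving only to reduce variance. We determine how many times it can fall. Consider an average of $t$ nearest neighbour distances from independent subsamples of size $\psi$. For fixed $\delta\in(0,1)$ and all large $\Psi$, the largest possible number of successive drops of size $\delta$ in the expected AUC over $\psi\le\Psi$ has order $\log(2t)\,\log(1+\Psi/\log(2t))$. The upper bound holds for every distribution in every metric space. The lower bound is attained on an interval of the real line, with the anomalies forming the region of lowest density. In contrast, kNN with $k=\lfloor\sqrt n\rfloor$ can have polynomially many such drops.

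**Keywords** Learning curve · Anomaly detection · Nearest neighbour · Ensemble size · AUC

## 1 Introduction

Ting et al. (2017) call an algorithm *gravity-defiant* if more training data eventually harm it. They bound the AUC of the nearest neighbour anomaly detector in terms of the sample size $\psi$, the proportion $\alpha$ of normal instances, and two geometric radii. From the factor $\psi\alpha^\psi$ in their upper bound they infer that the AUC improves up to an optimal sample size and deteriorates afterwards. They carry this picture over to aNNE, the average of $t$ such detectors, on the ground that $t$ affects little besides variance.

We ask how much of this shape can be guaranteed. Call a drop of the AUC by at least $\delta$ a *$\delta$-reversal*. A curve that rises and then falls has at most $1/\delta$ successive reversals, while an arbitrary curve on $\{1,\dots,\Psi\}$ can have about $\Psi/2$. Write $\ell=\log(2t)$.

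The paper has three results, all for expected AUC on independent test data.

1. **A limit on reversals.** With independent subsamples, aNNE has at most $C\delta^{-5}\ell\log(1+\Psi/\ell)$ reversals up to sample size $\Psi$. The constant is absolute, and nothing is assumed about dimension, density or moments. With other constants, the bound also covers ensembles of kNN with fixed $k$, and iNNE in a fixed Euclidean dimension.
2. **Matching examples.** For fixed $\delta$, aNNE attains this order for every $t$ and all large $\Psi$, on problems that meet the assumptions of Ting et al. For large $t$, we can prescribe any pattern of nearly perfect and nearly inverted rankings along a geometric grid of sample sizes with ratio $1+O(1/\log t)$, starting at order $\log t$. The density stays between $1/4$ and $1$.
3. **A separation from kNN.** With $k=\lfloor\sqrt n\rfloor$, kNN can have at least a constant times $n^{1/8}$ reversals up to training size $n$. For every $t$, aNNE has $O(\log^2 n)$ reversals on the same budget $t\psi\le n$.

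Thus the single-optimum picture does not follow from the assumptions, and the ensemble size controls how far it can fail.

Section 2 reviews earlier work. Section 3 gives the upper bound, Sect. 4 the examples, and Sect. 5 the results for other detectors. Discussion and conclusions follow. The proofs are in the appendices.

## 2 Learning curves that are not monotone

Sugiyama and Borgwardt (2013) proposed scoring a point by its distance to one small subsample. Pang et al. (2015) studied the ensemble version, and Bandaragoda et al. (2014) introduced iNNE. Zimek et al. (2013) and Aggarwal and Sathe (2015) discussed when subsampling helps kNN detectors. Gu et al. (2019) and Cai et al. (2025) proved detection guarantees and convergence rates for related scores under regularity assumptions. The closest work on the shape of the curve remains Ting et al. (2017). None of these papers bounds the number of reversals.

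In supervised learning, the error of the nearest neighbour classifier need not be monotone (Devroye et al. 1996), and neither need that of empirical risk minimisation (Loog et al. 2019). Loog and Viering (2022) survey further examples, some with many peaks. The idea of prescribing a pattern of ascents and descents is due to Chen et al. (2021), who do so for linear regression as the number of features grows. We know of no earlier result that relates the number of reversals to the ensemble size.

Our tools have classical sources. The examples use the exponential damping of log-periodic functions by the Laplace transform (McWhirter and Pike 1978). The upper bound uses Lindeberg's replacement method, the concentration inequality of Esseen (1968), an identity of Boole (1857), and Budan–Fourier counting for splines (Melkman 1974; Goodman and Lee 1982). The polynomial in Lemma 4 plays the role of a multiplier in the sense of Beurling and Malliavin (1962), although their theorem is not used.

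## 3 Theoretical analysis

### 3.1 Preliminary

Let $P$ be a distribution on a metric space with measurable distance. Its domain is split into a normal region $\mathcal X_N$ and an anomalous region $\mathcal X_A$, with $\alpha=P(\mathcal X_N)\in(0,1)$.

The subsamples $\mathcal D_1,\dots,\mathcal D_t$ are independent, and each consists of $\psi$ independent draws from $P$. This describes disjoint subsamples of an i.i.d. dataset. Since $P$ may have atoms, it also describes sampling with replacement from a fixed dataset. Test points $x_A\sim P(\cdot\mid\mathcal X_A)$ and $x_N\sim P(\cdot\mid\mathcal X_N)$ are drawn independently of each other and of the subsamples.

Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line.

### 3.2 Definitions of detector, AUC and reversal

An ensemble averages a real-valued base score $q(x;\mathcal D_i)$ over $i\le t$. For aNNE, $q(x;\mathcal D)$ is the distance from $x$ to the nearest point of $\mathcal D$. For a fixed test pair, put
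$$W_i=q(x_A;\mathcal D_i)-q(x_N;\mathcal D_i),\qquad F(\psi)=\Pr\Big(\sum_iW_i>0\Big)+\tfrac12\Pr\Big(\sum_iW_i=0\Big).$$
The expected AUC, written $\mathrm{AUC}_t(\psi)$, is the average of $F(\psi)$ over the test pair.

The curve has $N$ *$\delta$-reversals up to $\Psi$* if there are integers
$$1\le\psi_1<\psi_1'\le\psi_2<\psi_2'\le\dots\le\psi_N<\psi_N'\le\Psi$$
with $\mathrm{AUC}_t(\psi_i')\le \mathrm{AUC}_t(\psi_i)-\delta$ for every $i$.

The upper bound needs only one property of the score. A *query* names a measurable function $\varphi$, possibly taking the value $+\infty$. It returns the point of $\mathcal D$ with the smallest $\varphi$ among those not yet returned. Ties are broken by independent uniform marks attached to the sample points.

A score is *$K$-local* if it is computed from $x$ and the answers to $K$ adaptively chosen queries, by a measurable rule that does not depend on $\psi$. For $\psi<K$ it may be defined arbitrarily. The aNNE score is $1$-local. In this section and Appendix 1, constants depend on $K$ only.

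### 3.3 Modelling the AUC by truncated means

Fix the test pair. Both scores can be computed from $\kappa=2K$ queries, because a query for the second score is answered by making one new query and comparing its answer with the points already returned. Call the $\kappa$ marked answers the *transcript*, and let $P_\psi$ be its law.

**Lemma 1** *There is a function $T\ge0$ of the transcript such that, for all integers $\psi,m>\kappa$,*
$$\frac{dP_\psi}{dP_m}=\Pi(\psi)\,e^{-(\psi-m)T},\qquad \Pi(\psi)=\prod_{i=0}^{\kappa-1}\frac{\psi-i}{m-i}.$$

The mean of $W_i$ need not determine $F$, since it may be dominated by outcomes that no ensemble member sees. We therefore divide each doubling of $\psi$ into order $\log t$ blocks and use a different truncated mean on each.

**Lemma 2** *Let $0<\varepsilon\le1/2$ and let $m\ge4\kappa$ be a power of two. There are an integer $L\asymp\varepsilon^{-3}\log(2t/\varepsilon)$, numbers $0\le b_0\le\dots\le b_{L-1}$, entire functions $\mu_j$ that are real on $\mathbb R$, and nondecreasing functions $H_j:\mathbb R\to[0,1]$ with the following properties.*

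1. *If $x\in[j,j+1)$ and $\psi=2m-mx/L$ is an integer, then $|F(\psi)-H_j(\mu_j(x))|\le C\varepsilon$.*
2. *$H_j$ is constant if $b_j=0$, and is $(C/b_j)$-Lipschitz otherwise.*
3. *For complex $z$, $|\mu_j(z)|\le Ctb_je^{|z-j|}$. For $j\ge1$, also $|\mu_j(z)-\mu_{j-1}(z)|\le C\varepsilon^{-2}b_je^{|z-j|}$.*

### 3.4 Counting the reversals

Approximating each $\mu_j$ by its own polynomial of degree $O(\log t)$ would give $O(\log^2t)$ reversals per doubling. The next three lemmas remove the extra logarithm, however quickly the $b_j$ grow.

A *patchwork* is a finite sum $\sum_J\mathbf 1_JQ_J$, where the $J$ are intervals $[u,v)$, which may overlap, and the $Q_J$ are real polynomials. Its *cost* is $\sum_J(1+\deg Q_J)$.

**Lemma 3** *For a patchwork of cost $N$, the line can be partitioned into at most $4N+1$ intervals on each of which it is monotone.*

**Lemma 4** *There are absolute constants $c_0,A,L_0>0$ such that the following holds. Let $L\ge L_0$ be an integer. Let $b:[0,L]\to(0,\infty)$ be continuous and nondecreasing, with $b(L)\le e^{2L}b(0)$. Then there is a real polynomial $E$ with only real zeros and with $|E|\le b$ on $[0,L]$, together with at least $c_0L$ points $y\in[1,L)$ having distinct integer parts, such that*
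$$|E(y)|=b(y),\qquad |E(z)|\le b(y)e^{A(1+|z-y|)},\qquad b(x)\ge b(y)e^{-A(1+|x-y|)}$$
*for all $z\in\mathbb C$ and $x\in[0,L]$.*

**Lemma 5** *Let $B\ge2$ and $0<b_0\le\dots\le b_{L-1}$. Let $g_j$ be entire and real on $\mathbb R$, with $|g_j(z)|\le Bb_je^{|z-j|}$. Then some patchwork $h$ of cost at most $CL\log B$ satisfies*
$$\Big|\sum_{0\le j\le x}g_j(x)-h(x)\Big|\le b_{\lfloor x\rfloor}\qquad(0\le x<L).$$

These lemmas yield the upper bound.

**Theorem 1** *For every $K$-local score, every distribution, all $t,\Psi\ge1$ and all $\delta\in(0,1)$, the number of $\delta$-reversals of $\mathrm{AUC}_t$ up to $\Psi$ is at most*
$$C_K\,\delta^{-5}\,\ell\log(1+\Psi/\ell),\qquad \ell=\log(2t).$$

In plain language, doubling the sample size leaves room for only $O(\log t)$ substantial losses of accuracy, whatever the geometry of the data.

## 4 Examples which attain the bound

In an *interval problem*, $P$ lives on a bounded open interval, where its density is bounded above and away from zero. The region $\mathcal X_A$ is one subinterval, on which the density is constant and lower than anywhere in $\mathcal X_N$. Such problems satisfy the assumptions in Sect. 3.1 of Ting et al. (2017) when $\alpha$ is close to $1$. Ranking by the true density gives AUC equal to $1$.

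**Theorem 2** *Let $0<\eta<1/2$ and $\Psi\ge1$. Consider either of the following grids of sample sizes.*

* *(a) For $t\ge t_0(\eta)$ and $1\le\omega\le(\log t)/12$, the numbers $\lfloor e^{2\pi j/\omega}\rfloor$ with $j\in\mathbb Z$ and $C_0(\eta)\,\omega\le e^{2\pi j/\omega}\le\Psi$.*
* *(b) For any $t\ge1$, the powers $\beta^j\le\Psi$, $j\ge1$, of a suitable integer $\beta=\beta(t,\eta)$.*

*Label each grid size good or bad, arbitrarily. Then there is an interval problem on which aNNE has $\mathrm{AUC}_t\ge1-\eta$ at every good size and $\mathrm{AUC}_t\le\eta$ at every bad size. Its contamination $1-\alpha$ can be any sufficiently small positive number. In case (a), the density is $1/4$ on $\mathcal X_A$ and lies in $[1/3,1]$ on $\mathcal X_N$.*

Let $R_\delta(t,\Psi)$ be the largest number of $\delta$-reversals of aNNE up to $\Psi$, over all metric spaces and distributions.

**Corollary 1** *For each $\delta\in(0,1)$ there are positive $c_\delta,C_\delta,\Psi_\delta$ such that, for all $t\ge1$ and $\Psi\ge\Psi_\delta$,*
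$$c_\delta\,\ell\log(1+\Psi/\ell)\le R_\delta(t,\Psi)\le C_\delta\,\ell\log(1+\Psi/\ell).$$
*The lower bound is attained by interval problems.*

The mechanism in case (a) explains the logarithm. Near the anomalies, the density oscillates with frequency $\omega$ in the logarithm of the distance. The expected nearest neighbour distance retains this oscillation, with an amplitude exponentially small in $\omega$. An ensemble resolves amplitudes of order $t^{-1/2}$, and hence frequencies of order $\log t$.

## 5 Which other nearest neighbour detectors obey the law?

### 5.1 iNNE and kNN with fixed $k$

For fixed $k$, any function of the $k$ nearest neighbour distances is $k$-local, so Theorem 1 applies.

In Euclidean $\mathbb R^d$, iNNE places an open ball at each sample point, with radius equal to the distance to the nearest other sample point. In the version of Ting et al., the ranking is that of the following base score: minus the reciprocal radius of the smallest ball covering $x$, or zero if there is none.

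This score is local, by the cone argument of Stone (1977). Partition $\mathbb R^d$ into $C_d$ cells, namely $\{x\}$ and cones at $x$ of angular diameter at most $60^\circ$. If two sample points $y,y'$ share a cell and $|y'-x|\le|y-x|$, then $|y-y'|\le|y-x|$, so the ball at $y$ misses $x$. Only the nearest point of each cell can therefore cover $x$. One query per cell finds these points, and one more per point finds its radius. Theorem 1 applies with $K=2C_d$.

### 5.2 kNN with $k=\lfloor\sqrt n\rfloor$

The third detector of Ting et al. averages the distances to the $\lfloor\sqrt n\rfloor$ nearest of $n$ training points. It does not obey a logarithmic law.

**Theorem 3** *Let $0<\eta<1/2$ and let $n_{\max}$ be sufficiently large in terms of $\eta$. There is an interval problem, with density in $[1/4,1]$, on which the expected AUC of this detector falls from at least $1-\eta$ to at most $\eta$ at least $c_\eta n_{\max}^{1/8}$ times over $n\le n_{\max}$.*

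## 6 Discussion

### 6.1 What the examples say about the earlier analysis

The examples do not contradict the inequalities of Ting et al. They show that a single optimum cannot be deduced from the assumptions behind those inequalities, even for $t=1$.

They also show that contamination is not needed for reversals. We may take $1-\alpha$ so small that, with high probability, none of the $t\Psi$ training points is anomalous.

Finally, the variance reduction from a larger ensemble can expose new optima. Theorem 1 shows that this happens slowly: a constant fraction of the sizes up to $\Psi$ can be reversals only if $t$ is exponential in $\Psi$.

### 6.2 Limitations

These are worst-case results. The constants are large and the dependence on $\delta$ is not optimised, so we make no numerical prediction for a setting such as $t=100$. The examples depend on $t$ and $\Psi$, and their contamination decreases as these grow. We prove the matching lower bound for aNNE only, and we do not claim that the exponent in Theorem 3 is optimal.

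## 7 Concluding remarks

A nearest neighbour ensemble can defy the gravity of the learning curve many times. For drops of a fixed size, the worst-case count is of order $\ell\log(1+\Psi/\ell)$, and one-dimensional problems are already as bad as any metric space. The comparison with kNN gives a new reason for the recommendation of Ting et al. to prefer 1NN ensembles: their curves have polylogarithmically many reversals, whereas kNN with the square-root rule can have polynomially many.

## Appendix 1: Proofs for the upper bound

We repeatedly use a consequence of Cauchy's estimates.

**(T)** If an entire function is bounded by $H$ on a disc of radius $2r$, its Taylor polynomial of degree $p$ has error at most $2^{-p}H$ on the concentric disc of radius $r$.

### Proof of Lemma 1

Given marked points $y_1,\dots,y_\kappa$, the first $i-1$ determine the order $\prec_i$ used by query $i$. Call the sequence consistent if $y_i\prec_iy_j$ whenever $i<j$. Let $e^{-T}$ be the probability that a fresh marked point $y$ satisfies $y_i\prec_iy$ for every $i$.

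An ordered $\kappa$-tuple of sample points is the transcript exactly when it is consistent and the other $\psi-\kappa$ points all satisfy this condition. So $P_\psi$ has density $\psi(\psi-1)\cdots(\psi-\kappa+1)e^{-(\psi-\kappa)T}$ with respect to the product law restricted to consistent sequences. Taking the ratio of two densities gives the result. ∎

### Proof of Lemma 2

*Step 1: removing rare transcripts.* Lemma 1 at $\psi=m/2$ gives $\mathbb E_me^{mT/2}\le4^\kappa$. For $m\le\psi\le2m$ we have $1\le\Pi(\psi)\le3^\kappa$, and so $P_\psi\le3^\kappa P_m$. Put
$$\Lambda=2\log(12^\kappa t/\varepsilon),\qquad \Omega=\{mT\le\Lambda\},\qquad L=\lceil\varepsilon^{-3}\Lambda\rceil.$$
By Markov's inequality, $tP_\psi(\Omega^c)\le\varepsilon$.

Let $w$ be a median of the score difference $W$ under $P_m$, and let $X=(W-w)\mathbf 1_\Omega$. Replacing $\sum W_i$ by $tw+\sum X_i$ changes $F$ by at most $\varepsilon$.

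Both $\{X\ge0\}$ and $\{X\le0\}$ have $P_m$-probability at least $1/2$. Since $P_m(mT>C)\le1/4$ and $dP_\psi/dP_m\ge e^{-mT}$,
$$P_\psi(X\ge0)\ge c,\qquad P_\psi(X\le0)\ge c.\tag{1}$$

*Step 2: the truncated means.* Write $\psi(z)=2m-mz/L$, and define measures on $\Omega$ by
$$d\nu_z=te^{-(\psi(z)-m)T}dP_m.$$
For $x\in[0,L]$ they increase with $x$ and have mass at most $t$. For such $x$ and complex $z$,
$$|d\nu_z/d\nu_x|\le e^{\varepsilon^3|z-x|},\qquad |\Pi(\psi(z))|\le3^\kappa(1+|z-x|/L)^\kappa\le3^\kappa e^{\varepsilon^3|z-x|}.\tag{2}$$
Set
$$b_j=\inf\Big\{b>0:\int\min(1,X^2/b^2)\,d\nu_j\le\varepsilon^{-2}\Big\},\qquad \mu_j(z)=\Pi(\psi(z))\int_{|X|\le b_j}X\,d\nu_z.$$
The $b_j$ are nondecreasing, and $\nu_j(|X|>b_j)\le\varepsilon^{-2}$. The difference $\mu_j-\mu_{j-1}$ is an integral over $\{b_{j-1}<|X|\le b_j\}$. Property 3 therefore follows from (2).

Now fix a block $j$. If it contains no integer sample size, take $H_j=0$. For integer sizes $\psi,\psi'$ in the block, $|\psi-\psi'|\le m/L$, so Lemma 1 gives, on $\Omega$,
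$$\nu_j\le tP_\psi\le C\nu_j,\qquad |dP_{\psi'}/dP_\psi-1|\le C\varepsilon^3.\tag{3}$$
If $b_j=0$, then $P_\psi(X\ne0)\le C/(\varepsilon^2t)$. The laws of $X$ under $\psi$ and $\psi'$ are then within $C\varepsilon/t$ in total variation. Hence $F$ varies by at most $C\varepsilon$ on the block, and a constant $H_j$ suffices.

*Step 3: smoothing.* Suppose $b=b_j>0$. The integral defining $b_j$ is continuous in $b$, so it equals $\varepsilon^{-2}$ at $b_j$. Thus
$$\varepsilon^{-2}\le t\,\mathbb E_\psi\min(1,X^2/b^2)\le C\varepsilon^{-2}.\tag{4}$$
Esseen's (1968) inequality states that, for i.i.d. $X_i$ and every interval $I$ of length $b$,
$$\Pr\Big(\sum_{i\le t}X_i\in I\Big)\le C\big(t\,\mathbb E\min(1,(X_1-X_2)^2/b^2)\big)^{-1/2}.$$
By (1), given $X_1$, we have $|X_1-X_2|\ge|X_1|$ with probability at least $c$. By (4), the right side is therefore at most $C\varepsilon$.

Choose a smooth nondecreasing $G$ that equals $0$ below $-b/2$ and $1$ above $b/2$, with $|G^{(r)}|\le Cb^{-r}$ for $r\le3$. Then
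$$\Big|F(\psi)-\mathbb E_\psi G\Big(tw+\sum X_i\Big)\Big|\le C\varepsilon.\tag{5}$$

*Step 4: replacement.* Put $Y=X\mathbf 1_{|X|\le b}$, $a=\mathbb E_\psi Y$ and $a'=\mathbb E_{\psi'}Y$. By (3) and (4),
$$|a-a'|\le C\varepsilon^3\mathbb E_\psi|Y|\le C\varepsilon^3b,\qquad (\mathbb E_\psi|Y|)^2\le Cb^2/(\varepsilon^2t).$$
Let $\Delta(v,X)=G(v+X)-G(v)-YG'(v)$. Both $|\Delta|$ and $b|\partial_v\Delta|$ are at most $C\min(1,X^2/b^2)$. For every real $u$,
$$\mathbb E_\psi G(u+X-a)=\big[G(u-a)+aG'(u-a)\big]+\mathbb E_\psi\Delta(u-a,X).$$
Replace $(\psi,a)$ by $(\psi',a')$. The bracket has $a$-derivative $-aG''(u-a)$, so it changes by at most $C\varepsilon/t$. By (3) and (4), so does the last term.

Replacing the $t$ summands one at a time shows that $\mathbb E_\psi G(tw+v+\sum(X_i-a))$ is, for every $v$, within $C\varepsilon$ of
$$H_j(v):=\mathbb E_{\psi'}G\Big(tw+v+\sum(X_i-a')\Big),$$
where $\psi'$ is one fixed size in the block. This function is nondecreasing and $(C/b)$-Lipschitz. Taking $v=ta=\mu_j(x)$ and using (5) proves property 1. ∎

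### Proof of Lemma 3

The patchwork $h$ is a polynomial between its at most $2N$ breakpoints. Let $V(x)$ count the sign changes in $(h'(x),h''(x),\dots)$, with zeros deleted. By the Budan–Fourier theorem, on a piece where $h'\not\equiv0$, the number of zeros of $h'$ is at most the decrease of $V$ across the piece.

Adding or removing $Q_J$ at a breakpoint alters only the first $\deg Q_J$ entries of the sequence. It therefore raises $V$ by at most $\deg Q_J$. Since $V$ starts at zero and is never negative, there are at most $2N$ such zeros in all. Cut the line at these zeros and at the breakpoints. ∎

### Proof of Lemma 4

We use three classical facts of Chebyshev (see Cheney 1966). The first is the alternation theorem. The second is that the least maximum modulus of a monic polynomial of degree $D$ on an interval of length $s$ is $2(s/4)^D$. The third is that a polynomial of degree $D$ bounded by $1$ on $[-1,1]$ is bounded by $(2|x|)^D$ for real $|x|\ge1$.

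Let $D=30L$. Let $E_0$ minimise $\max_{[0,L]}|E_0|/b$ among monic polynomials of degree $D$, and let $E$ be $E_0$ divided by this minimum. By alternation, the zeros $z_k$ interlace with points $y_k$ at which $|E(y_k)|=b(y_k)$:
$$0\le y_0<z_1<y_1<\dots<z_D<y_D\le L.$$
Comparison with the unweighted minimiser gives $\max_{[0,L]}|E_0|\le2e^{2L}(L/4)^D$.

*Step 1: no interval of length $L/10$ contains $27L$ zeros.* Otherwise an interval of length $L/20$ at one end of $[0,L]$ is at distance at least $0.4L$ from these zeros. On it, the monic factor formed by the other $3L$ zeros reaches $2(L/80)^{3L}$ in modulus. Then
$$\max|E_0|\ge2(L/4)^D(1.6^{27}/20^3)^L,$$
which is impossible because $1.6^{27}/20^3>e^2$.

*Step 2: the $y_k$ occupy many unit blocks.* Let $\lambda=6000$ and $z_0=-\infty$. The equation $E'/E=-\lambda$ has one root $x_k=z_k-w_k$ in each interval $(z_{k-1},z_k)$. These are the roots of $E_0+E_0'/\lambda$. Comparing coefficients gives Boole's identity
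$$\sum_kw_k=D/\lambda=L/200.$$
By Step 1, $\lambda=\sum_k(z_k-x_1)^{-1}\le27L/w_1+300$. So $w_1\le27L/5700$, and $\sum_{k\ge2}w_k\ge L/4000$.

We claim that $w_k\le2/\lambda$ for $k\ge2$. Suppose not, and let $Q(x)=E(x)/(x-z_k)$. The function $\log|Q|$ is concave on $[x_k,y_k]$, and its derivative at $x_k$ is $-\lambda+1/w_k<-1/w_k$. With $s=y_k-x_k$,
$$b(y_k)=|E(y_k)|\le se^{-s/w_k}|Q(x_k)|<w_k|Q(x_k)|=|E(x_k)|\le b(x_k).$$
This contradicts the monotonicity of $b$.

For $k\ge2$ the intervals $(x_k,z_k)$ are thus disjoint and shorter than $1$. Those that end in a given unit block have total length at most $2$. So the zeros occupy at least $L/8000$ blocks.

Choose one zero from each occupied block, and one $y_k$ between each two consecutive chosen zeros. A block contains at most two of these $y_k$. For large $L$ we obtain at least $4c_0L$ of them with distinct integer parts, where $c_0=10^{-5}$.

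*Step 3: discarding points.* The measure $\sigma=\sum_k\delta_{z_k}+d\log b$ has mass at most $32L$. Discard $y$ if $\sigma([y-s,y+s])>A_1s$ for some $s\ge1$.

By the Vitali covering lemma, the discarded points are covered by the triples of disjoint intervals of this kind. Each triple contains at most $8s$ of our points. So at most $256L/A_1$ points are discarded, which equals $c_0L$ for $A_1=256/c_0$. Also discard the points within $c_0L/2$ of an endpoint of $[0,L]$. For large $L$, at least $c_0L$ points remain, all in $[1,L)$.

*Step 4: growth.* For a remaining $y$ and $x\in[0,L]$,
$$|\log b(x)-\log b(y)|\le A_1(1+|x-y|).$$
For real $x\notin[0,L]$, we have $|E(x)|\le b(L)(4|x-L/2|/L)^D$ and $|x-y|\ge c_0L/2$. Hence
$$|E(x)|\le b(y)e^{C(1+|x-y|)}\qquad\text{for all real }x.\tag{6}$$
For complex $z$, put $x=\operatorname{Re}z$ and $s=1+|z-y|$. Since the zeros are real, $|E(z)|\le|E(x+is)|$. Moreover,
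$$\tfrac12\log(1+u^2)-\tfrac12\int_{-1}^1\log|u+v|\,dv\le\frac C{1+u^2},$$
because the left side is continuous and $O(u^{-2})$ at infinity. Summing over $u=(x-z_k)/s$ gives
$$\log|E(x+is)|\le\frac1{2s}\int_{x-s}^{x+s}\log|E|+C\sum_k\frac{s^2}{s^2+(x-z_k)^2}.$$
At most $A_12^{j+1}s$ zeros lie within $2^js$ of $x$ for each $j\ge0$, so the last sum is at most $Cs$. Now apply (6). ∎

### Proof of Lemma 5

Write $f(x)=\sum_{j\le x}g_j(x)$. Increasing $B$ and $L_0$ if necessary, assume that $\log(4B)\le(1+c_0/4)\log B$ and $L_0\ge4/c_0$. We prove the cost bound $C_1(L-\frac12)\log B$ by induction on $L$. Complex coefficients are harmless, since we may take real parts at the end.

*Step 1: segments of moderate growth.* Call $p$ a record if $b_pe^{-2p}\ge b_je^{-2j}$ for all $j<p$. At a record,
$$\Big|\sum_{j\le p}g_j(z)\Big|\le Bb_pe^{|z-p|}\sum_{j\le p}e^{-(p-j)}\le2Bb_pe^{|z-p|}.$$
Split $[0,L)$ at the records. On each segment, merge all earlier terms into the first term and translate the segment to $[0,L')$. This gives an instance of the lemma with constant $2B$ and with $b_j\le e^{2j}b_0$. All patches built for a segment are restricted to it.

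If $L'<L_0$, applying (T) on each unit block costs at most $CL'\log B$.

*Step 2: splitting a long segment.* Let $L'\ge L_0$. Define $b(0)=b_0$ and $b(j+1)=b_j$, and interpolate linearly. Then $b(x)\le b_{\lfloor x\rfloor}$. Apply Lemma 4 to $b$.

The integer parts of its points cut $[0,L')$ into at least $c_0L'$ shorter intervals $J=[p_J,q_J)$. With $G_J=\sum_{j\in J}g_j$,
$$f(x)=\sum_J\mathbf 1_J(x)\sum_{p_J\le j\le x}g_j(x)+\sum_{J:\,q_J<L'}G_J(x)\mathbf 1_{x\ge q_J}.\tag{7}$$
Apply the induction hypothesis on each $J$, with weights $b_j/2$ and constant $4B$. This approximates the first sum within $b_{\lfloor x\rfloor}/2$, at cost at most
$$C_1\sum_J(|J|-\tfrac12)\log(4B)\le(1-c_0/4)\,C_1L'\log B.\tag{8}$$

*Step 3: replacing a jump by an entire function.* Fix $J$ in the second sum of (7). Let $y$ be the point from Lemma 4 with $\lfloor y\rfloor=q_J$, and put $r=2|J|+2+\lceil\log B\rceil$. Then
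$$|G_J(z)|\le b(y)e^{r+|z-y|}.$$
Define
$$U(z)=E(z)\cos(4(z-y)),\qquad S(\zeta)=\Big(\frac{\sin(\zeta/r)}{\zeta/r}\Big)^{2r}.$$
Since $E$ has real zeros, $|U(y+is)|\ge\frac12b(y)e^{4|s|}$. Also
$$|S(\zeta)|\le e^{2|\operatorname{Im}\zeta|}\min\big(1,(r/|\zeta|)^{2r}\big).$$
For $\operatorname{Re}z\ne y$, set
$$I(z)=\frac{U(z)}{2\pi i}\int_{y-i\infty}^{y+i\infty}\frac{G_J(\zeta)S(\zeta-z)}{U(\zeta)(\zeta-z)}\,d\zeta.$$
The bounds above give $|I(z)|\le|U(z)|e^{r+2|\operatorname{Im}z|}/|\operatorname{Re}z-y|$.

When $z$ crosses the contour from the left, the analytic continuation of $I$ picks up the residue $G_J(z)$. So the function $M_J$, equal to $I$ on the left and to $I+G_J$ on the right, is entire. It satisfies
$$|M_J(z)|\le b(y)e^{r+C(1+|z-y|)}.\tag{9}$$
Here the factor $1/|\operatorname{Re}z-y|$ is removed by averaging the subharmonic function $\log|M_J|$ over a unit circle, on which the mean of $\log^+(1/|\operatorname{Re}z-y|)$ is bounded.

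For $x\in[0,L')$ with $|x-y|\ge10r$, we have $|U(x)|\le b(x)$. The decay of $S$ then gives
$$\big|G_J(x)\mathbf 1_{x\ge q_J}-M_J(x)\big|=|I(x)|\le b(x)e^r\Big(\frac r{|x-y|}\Big)^{2r}\le\frac{b(x)}{20(1+|x-y|)^2}.\tag{10}$$
On $[y-10r,q_J)$ the same difference equals $-M_J$, and on $[q_J,y+10r)$ it equals $G_J-M_J$. Both functions are bounded by $b(y)e^{Cr}$ on $|z-y|\le20r$. On the part of these intervals inside the segment, $b(x)\ge b(y)e^{-Cr}$. By (T), two patches of degree $Cr$ approximate the difference there to the accuracy on the right of (10).

*Step 4: adding up.* The points $y$ have distinct integer parts, so $\sum_y(1+|x-y|)^{-2}<5$. The errors from Step 3 therefore total at most $b(x)/4$. The patches cost $C\sum_J(|J|+\log B)\le CL'\log B$.

It remains to approximate the single entire function $\sum_JM_J$. By (9), it is at most $b_0e^{C(L'+\log B)}$ on $|z|\le2L'$. By (T), one polynomial of degree $C(L'+\log B)$ approximates it within $b_0/4$. The total error is at most $b_{\lfloor x\rfloor}$.

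Summing over segments and using (8), the cost is at most
$$\big(C_2+(1-c_0/4)C_1\big)L\log B,$$
where $C_2$ does not depend on $C_1$. Take $C_1=8C_2/c_0$. For $L\ge L_0$, the cost is at most $(1-c_0/8)C_1L\log B\le C_1(L-\frac12)\log B$. For $L<L_0$, all segments are short and the cost is at most $C_2L\log B$, which also suffices. ∎

### Proof of Theorem 1

Fix the test pair and apply Lemma 2 on $(m,2m]$. Let $j_0$ be the first index with $b_j>0$, if there is one. For $x\ge j_0$,
$$\mu_{\lfloor x\rfloor}(x)=\mu_{j_0}(x)+\sum_{j_0<j\le x}(\mu_j-\mu_{j-1})(x).$$
By (T), the first term is within $\varepsilon b_{j_0}$ of a polynomial of degree $CL$. Lemma 5 applies to the sum, with weights $\varepsilon b_j$ and $B=C\varepsilon^{-3}$. So $\mu_{\lfloor x\rfloor}(x)$ is within $2\varepsilon b_{\lfloor x\rfloor}$ of a patchwork $h$ of cost $CL\log(2/\varepsilon)\le C\varepsilon^{-4}\ell$.

By Lemma 2, $F$ is within $C\varepsilon$ of $H_{\lfloor x\rfloor}(h(x))$ on the whole of $(m,2m]$. This function takes values in $[0,1]$. By Lemma 3, after also cutting at the block boundaries, it has at most $C\varepsilon^{-4}\ell$ monotone pieces. Its total variation is therefore at most $C\varepsilon^{-4}\ell$.

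Let $m_0$ be the least power of two that is at least $\max(4\kappa,\ell)$. For $\psi\le m_0$ use $F$ itself, whose variation up to $\Psi$ is at most $\min(\Psi,m_0)\le C\ell\log(1+\Psi/\ell)$. The remaining sizes are covered by at most $C\log(1+\Psi/\ell)$ doublings.

Hence, for any $N$ pairs ordered as in Sect. 3.2,
$$\sum_{i\le N}|F(\psi_i)-F(\psi_i')|\le C\varepsilon N+C\varepsilon^{-4}\ell\log(1+\Psi/\ell).$$
If the pairs are $\delta$-reversals, the average of the left side over the test pair is at least $N\delta$. Taking $\varepsilon$ to be a small constant multiple of $\delta$ completes the proof. ∎

## Appendix 2: Proofs for the examples

### Proof of Theorem 2

*The family of problems.* Put $\varepsilon=\eta/6$. Take a function $\rho$ on $(0,\infty)$, bounded above and away from zero, with $\rho(s)=1$ for $s>\varepsilon$. Let
$$r(s)=\int_0^s\rho(u)e^{-u}\,du.$$
Let $P$ be the law of $\pm r(Z)$, where $Z$ is standard exponential and the sign is fair and independent. Its density at $\pm r(s)$ is $1/(2\rho(s))$. Put $\mathcal X_A=(-r(s_0),r(s_0))$ for a small $s_0<\varepsilon$, so that $\alpha=e^{-s_0}$.

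The score $q(0;\mathcal D)$ has the law of $r(Z/\psi)$. With $\lambda=\psi+1$,
$$\mathbb Eq(0;\mathcal D)=\int_0^\infty\rho(s)e^{-\lambda s}\,ds.\tag{11}$$
The score of any anomaly is within $r(s_0)$ of $q(0;\mathcal D)$.

Call $y$ *regular* if $r(\varepsilon)+\varepsilon\le|y|\le r(\infty)-\varepsilon$. A normal test point is regular with probability at least $1-3\varepsilon=1-\eta/2$. At a regular point,
$$\Pr(q(y;\mathcal D)>u)=(1-u)^\psi\qquad(0\le u\le\varepsilon).\tag{12}$$
It suffices to obtain the prescribed ranking with probability at least $1-\eta/2$ for each anomaly and each regular point.

*Case (a).* Let $v_j=2\pi j/\omega$, and let $\sigma_j$ be $+1$ for a good grid size and $-1$ for a bad one. The Fejér kernel
$$\phi(v)=\Big(\frac{\sin(\omega v/2)}{\omega v/2}\Big)^2=\frac1\omega\int_{-\omega}^\omega\Big(1-\frac{|\xi|}\omega\Big)e^{i\xi v}\,d\xi$$
satisfies $\sum_{j\in\mathbb Z}\phi(v-v_j)=1$, and $\phi(v)\ge0.9$ for $|v|\le1/\omega$. So the sum $\Phi(v)=\sum_j\sigma_j\phi(v-v_j)$ over the grid satisfies
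$$\sigma_j\Phi(v)\ge0.8\qquad\text{if }|v-v_j|\le1/\omega.\tag{13}$$
Define the real function
$$w_0(s)=\frac1\omega\int_{-\omega}^\omega\Big(1-\frac{|\xi|}\omega\Big)\frac{s^{-i\xi}}{\Gamma(1-i\xi)}\,d\xi.$$
Since $\lambda\int_0^\infty s^{-i\xi}e^{-\lambda s}ds=\Gamma(1-i\xi)\lambda^{i\xi}$, we have $\lambda\int_0^\infty w_0(s)e^{-\lambda s}ds=\phi(\log\lambda)$.

By Stirling's formula and Cauchy's estimates, $1/\Gamma(1-i\xi)$ and its first two derivatives are $O(e^{2|\xi|})$. Two integrations by parts give $|w_0(s)|\le Ce^{2\omega}/(1+\log^2s)$. Therefore, with $\gamma=ce^{-3\omega}$, the function $w(s)=\gamma\sum_j\sigma_jw_0(se^{v_j})$ satisfies
$$|w|\le1,\qquad \lambda\int_0^\infty w(s)e^{-\lambda s}ds=\gamma\,\Phi(\log\lambda).$$

Take $\rho=2$ on $(0,s_0)$ and $\rho=1+w/2$ on $[s_0,\varepsilon]$. This gives the stated density bounds, and the support has length at most $4$. For an anomaly and a regular point, (11) and (12) yield
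$$\Big|\mathbb EW-\frac{\gamma\,\Phi(\log\lambda)}{2\lambda}\Big|\le4s_0+5e^{-\varepsilon\psi}.$$
Choose $C_0\ge1$, depending only on $\eta$, so large that $50\lambda e^{-\varepsilon\psi}\le\gamma$ whenever $\lambda\ge C_0\omega$. Take any $s_0<\min(\varepsilon,\gamma/(40(\Psi+1)))$.

At $\psi=\lfloor e^{v_j}\rfloor$ we have $|\log\lambda-v_j|\le1/\omega$. In particular, the grid sizes are distinct. By (13),
$$\sigma_j\,\mathbb EW\ge\gamma/(5\lambda).$$
The density is at least $1/4$, so $\Pr(q(x;\mathcal D)>u)\le e^{-\psi u/4}$ throughout the support. Thus $\mathbb EW^2\le64/\psi^2$. Chebyshev's inequality gives
$$\Pr\Big(\sigma_j\sum_iW_i\le0\Big)\le\frac{6400}{t\gamma^2}\le Ct^{-1/2},$$
which is at most $\eta/2$ for $t\ge t_0(\eta)$.

*Case (b).* Choose $M\ge2$ with $2t(M^{-1}+e^{-M})\le\eta/2$. Put $B=4M^2$ and take an integer $\beta>B^2M/\varepsilon$. For $\psi_j=\beta^j$, the intervals $I_j=[1/(B^2\psi_j),M/\psi_j]$ are disjoint and lie in $(0,\varepsilon)$.

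Set $\rho=B$ on $I_j$ for good sizes and $\rho=1/B$ on $I_j$ for bad sizes. Set $\rho=2B$ on $(0,s_0)$ and $\rho=1$ elsewhere. Here $s_0$ lies below all the $I_j$ in use, and $r(s_0)<1/(2M\Psi)$.

Fix $\psi=\psi_j$, and write the scores at $0$ as $r(Z_i/\psi)$. By (12), with probability at least $1-\eta/2$, all the $Z_i$ and all the $\psi\,q(y;\mathcal D_i)$ lie in $(1/M,M)$. On this event, at a good size,
$$r(Z_i/\psi)\ge Be^{-\varepsilon}(M^{-1}-B^{-2})/\psi\ge2M/\psi.$$
At a bad size,
$$r(Z_i/\psi)\le(2+M)/(B\psi)\le1/(2M\psi).$$
In either case every member ranks the pair as prescribed. ∎

### Proof of Corollary 1

The upper bound is Theorem 1. For the lower bound, apply Theorem 2 with $\eta=(1-\delta)/2$ and alternating labels. We may assume $\log t_0\ge1200$.

For the finitely many $t<t_0$, case (b) gives at least $c_\delta\log\Psi$ reversals, which is the required order.

For $t\ge t_0$, use case (a) with
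$$\omega=\min\big((\log t)/12,\ \Psi/(eC_0)\big).$$
This is at least $100$ when $\Psi$ is large. The grid has at least $\frac\omega{2\pi}\log\frac\Psi{C_0\omega}-1$ points. If $\omega=(\log t)/12$, this is at least $c_\delta\,\ell\log(1+\Psi/\ell)$, because $\Psi/(C_0\omega)\ge e$. Otherwise it is at least $c_\delta\Psi\ge c_\delta\,\ell\log(1+\Psi/\ell)$. ∎

### Proof of Theorem 3

Put $\varepsilon=\eta/6$, $k_0=\lfloor\sqrt{n_{\max}}\rfloor$ and $s_0=1/n_{\max}$. Let $\omega=c_1k_0^{1/4}$, with $c_1$ chosen below. Define $Q$ on $[0,1]$ by $Q(0)=0$ and
$$Q'(u)=\begin{cases}2,&u<s_0,\\ 1+\frac12\cos(\omega\log u),&s_0\le u\le\varepsilon,\\ 1,&u>\varepsilon.\end{cases}$$
Let $P$ be the law of $\pm Q(U)$, with $U$ uniform and an independent fair sign. Let $\mathcal X_A=(-Q(s_0),Q(s_0))$. The density is $1/4$ on $\mathcal X_A$ and lies in $[1/3,1]$ on $\mathcal X_N$.

Call $y$ regular if $Q(\varepsilon)+\varepsilon\le|y|\le Q(1)-\varepsilon$. As before, a normal test point is regular with probability at least $1-\eta/2$.

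For $x$ in the support, the quantile function $Q_x$ of the distance from $x$ to a draw from $P$ is $4$-Lipschitz. We have $Q_0=Q$, and $Q_y(v)=v$ for regular $y$ and $v\le\varepsilon$.

Take $n=k^2$ with $k_0/2\le k\le k_0$, and put $u=k/n=1/k$. The score at $x$ has the law of $k^{-1}\sum_{j\le k}Q_x(U_{(j)})$, where the $U_{(j)}$ are the order statistics of $n$ uniform variables. For $j\le k$ and $v\in[(j-1)/n,j/n]$, the mean and variance of the beta law give $\mathbb E|U_{(j)}-v|\le C\sqrt k/n$. So the score is within $Cu/\sqrt k$ of $u^{-1}\int_0^uQ_x$ in mean absolute error.

The score is $1$-Lipschitz in $x$, and $s_0\le u/\sqrt k$. For an anomaly and a regular point, the score difference $W$ therefore satisfies
$$\mathbb E\left|W-\frac u2\operatorname{Re}\frac{u^{i\omega}}{(1+i\omega)(2+i\omega)}\right|\le\frac{Cu}{\sqrt{k_0}}.$$
As $k$ runs from $k_0/2$ to $k_0$, the phase $\omega\log u$ moves through a range of order $\omega$, in steps of at most $2\omega/k_0=o(1)$. So there are at least $c\omega$ values of $k$ at which the real part is alternately above $c\omega^{-2}$ and below $-c\omega^{-2}$.

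At each of these values, Markov's inequality shows that $W$ has the sign of the real part except with probability $C\omega^2/\sqrt{k_0}=Cc_1^2$. Choose $c_1$ to make this at most $\eta/2$. The expected AUC then alternates as claimed, and $c\omega\ge c_\eta n_{\max}^{1/8}$. ∎
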